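# Bregman deviations of exponential families without martingales or duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Saux (2024, Theorem 3.3), following Chowdhury, Saux, Maillard and Gopalan (2023), gives a time-uniform confidence sequence for the parameter of an exponential family of any dimension. We prove this theorem, with the same hypotheses and constants, from two elementary facts: proportional functions that share a nonzero value at some point are equal, and disjoint events have total probability at most one. The proof uses no convex conjugate, conditional expectation or martingale theorem. Short proofs of the doubly time-uniform and non-i.i.d. versions follow.

## Outline and contributions

The thesis of Saux (2024) covers several subjects. We consider its main concentration result, Theorem 3.3, which bounds the Bregman divergence between the true parameter and a regularised estimate at all sample sizes simultaneously. The original proof builds a mixture of exponential martingales and expresses it through a Legendre-Fenchel transform. It then applies a maximal inequality and returns to the Bregman divergence by a duality lemma.

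We fix notation in Section 1 and prove the theorem in Section 2. The idea is that the quantity to be bounded is the log-ratio of two joint densities on parameters and samples. Excluding the true parameter is therefore a pointwise inequality between these densities, and integrating that inequality gives the result. The ingredients are classical, and the contribution is the reduction of the theorem to them. We credit them after the proof, where we also compare it with the other available routes.

Section 3 shows how to compute the confidence sets. Section 4 derives the doubly time-uniform bound without the monotonicity condition used in its original proof. Appendix A treats dependent observations. None of these three parts is needed for the main theorem.

## 1. Preliminary: exponential families and Bregman divergences

Let $\Theta\subseteq\mathbb R^d$ be open and nonempty. We consider probability densities

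$$
p_\theta(y)=h(y)\exp\big(\langle\theta,F(y)\rangle-\mathcal L(\theta)\big),\qquad\theta\in\Theta,
$$

with respect to a $\sigma$-finite measure $dy$ on a space $\mathcal Y$. As in the thesis, the family is minimal. Thus, on the interior of its domain, the log-partition function $\mathcal L$ has a positive definite Hessian and $\nabla\mathcal L$ has a continuous inverse. The associated Bregman divergence is

$$
\mathcal B_{\mathcal L}(\theta,\theta')=\mathcal L(\theta)-\mathcal L(\theta')-\langle\theta-\theta',\nabla\mathcal L(\theta')\rangle. \tag{1}
$$

We write $\mathbb P_\theta$ for the law of an i.i.d. sequence $(Y_t)_{t\geqslant1}$ drawn from $p_\theta$. For a sample $y=(y_1,\dots,y_t)$, we let

$$
S_t=\sum_{s=1}^tF(y_s)\qquad\text{and}\qquad p^t_\theta(y)=\prod_{s=1}^tp_\theta(y_s).
$$

The product measure on $\mathcal Y^t$ is also denoted by $dy$.

## 2. Time-uniform Bregman concentration

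### Bregman information gain

**Definition 1** (Saux, 2024, Definition 3.2). *Let $c>0$ and $\theta_0\in\Theta$. The regularised estimate $\widehat\theta_{t,c}(\theta_0)$ is the solution of*

$$
(t+c)\,\nabla\mathcal L\big(\widehat\theta_{t,c}(\theta_0)\big)=S_t+c\,\nabla\mathcal L(\theta_0). \tag{2}
$$

*In particular, $\widehat\theta_{0,c}(\theta_0)=\theta_0$. The **Bregman information gain** is*

$$
\gamma_{t,c}(\theta_0)=\log\frac{I_0(\theta_0)}{I_t(\theta_0)},\qquad\text{where}\quad I_t(\theta_0)=\int_\Theta e^{-(t+c)\mathcal B_{\mathcal L}(\theta,\widehat\theta_{t,c}(\theta_0))}\,d\theta .
$$

The information gain is well-defined when (2) has a solution and both integrals are finite.

### The confidence sequence

**Theorem 2** (Saux, 2024, Theorem 3.3). *Let $\theta^\star\in\Theta$, $c>0$ and $\delta\in(0,1]$. Assume that the Bregman information gain is well-defined, and set*

$$
\widehat\Theta^\delta_{t,c}=\Big\{\theta_0\in\Theta:\ (t+c)\,\mathcal B_{\mathcal L}\big(\theta_0,\widehat\theta_{t,c}(\theta_0)\big)\leqslant\log\frac1\delta+\gamma_{t,c}(\theta_0)\Big\}.
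$$

*Then*

$$
\mathbb P_{\theta^\star}\big(\forall t\in\mathbb N,\ \theta^\star\in\widehat\Theta^\delta_{t,c}\big)\geqslant1-\delta .
$$

*Equivalently, $\mathbb P_{\theta^\star}(\theta^\star\in\widehat\Theta^\delta_{\tau,c})\geqslant1-\delta$ for every random time $\tau$ in $\mathbb N$.*

*Proof of Theorem 2.* Write $\widehat\theta_t$ and $I_t$ for the quantities of Definition 1 at $\theta_0=\theta^\star$. For $y\in\mathcal Y^t$, let

$$
Z_t=(t+c)\,\mathcal B_{\mathcal L}(\theta^\star,\widehat\theta_t)-\log\frac{I_0}{I_t}
\qquad\text{and}\qquad
\pi_t(\theta\mid y)=\frac{e^{-(t+c)\mathcal B_{\mathcal L}(\theta,\widehat\theta_t)}}{I_t}.
$$

Then $\theta^\star\notin\widehat\Theta^\delta_{t,c}$ if and only if $e^{-Z_t}<\delta$. Each $\pi_t(\cdot\mid y)$ is a probability density on $\Theta$, and $\pi_0$ involves no data.

**A pointwise identity.** For all $y\in\mathcal Y^t$ and $\theta\in\Theta$,

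$$
e^{Z_t}\,\pi_t(\theta\mid y)\,p^t_{\theta^\star}(y)=\pi_0(\theta)\,p^t_\theta(y). \tag{3}
$$

Indeed, fix $y$. By (1) and (2), each side is, as a function of $\theta$, a constant multiple of

$$
\exp\big(\langle\theta,\,S_t+c\nabla\mathcal L(\theta^\star)\rangle-(t+c)\mathcal L(\theta)\big).
$$

At $\theta=\theta^\star$, both sides equal $p^t_{\theta^\star}(y)/I_0$. Hence the two constants agree.

**Summation over the first exclusion.** Let $\sigma$ be the first $t$ such that $\theta^\star\notin\widehat\Theta^\delta_{t,c}$, with $\sigma=\infty$ if there is none. We have $\sigma\geqslant1$ because $Z_0=0$. The event $\{\sigma=t\}$ has the form $\{(Y_1,\dots,Y_t)\in A_t\}$, and $e^{-Z_t}<\delta$ on $A_t$. By (3) and Tonelli's theorem,

$$
\mathbb P_{\theta^\star}(\sigma=t)=\int_{A_t}\int_\Theta\pi_t(\theta\mid y)\,p^t_{\theta^\star}(y)\,d\theta\,dy\ \leqslant\ \delta\int_\Theta\pi_0(\theta)\,\mathbb P_\theta(\sigma=t)\,d\theta. \tag{4}
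$$

The events $\{\sigma=t\}$ are disjoint, so $\sum_t\mathbb P_\theta(\sigma=t)\leqslant1$ for every $\theta$. Summing (4) over $t$ gives $\mathbb P_{\theta^\star}(\sigma<\infty)\leqslant\delta$, which is the first claim.

The claim for random times follows from $\{\theta^\star\notin\widehat\Theta^\delta_{\tau,c}\}\subseteq\{\sigma<\infty\}$. Conversely, it gives back the first claim on taking $\tau=\sigma\wedge n$ and letting $n\to\infty$. ∎

**Remark 3** (On the hypotheses). The integrals of Definition 1 are finite whenever the estimate exists. Indeed, let $a$ be interior to the domain of $\mathcal L$. The nonnegative convex function $\mathcal B_{\mathcal L}(\cdot,a)$ vanishes at $a$ and is at least some $m>0$ on a small sphere of radius $r$ around $a$. Outside this sphere it is therefore at least $m\|\theta-a\|/r$, which gives integrability.

If (2) has no solution for some samples, Theorem 2 still holds with the convention that $\theta_0$ is then kept in the confidence set, because (3) is only used on $A_t$.

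Finally, $d\theta$ may be replaced by any $\sigma$-finite measure for which the integrals are positive and finite. This covers the counting measure used for the Chi-square family in the thesis.

### Comparison with prior work

**Origin of the ingredients.** Identity (3) is Bayes' formula for the conjugate prior of Diaconis and Ylvisaker (1979), written in the Bregman form studied by Agarwal and Daumé III (2010). The same prior is used in the original proof, and $e^{Z_t}$ coincides with the mixture martingale constructed there. Finding a normalising constant by evaluating Bayes' formula at one point is the device of Besag (1989). The summation over first crossing times is the change of measure argument of Wald (1945), applied to mixtures by Robbins (1970).

**Other routes to the theorem.** Besides the original proof, two general frameworks lead to Theorem 2.

The closest is the prior-posterior ratio martingale of Waudby-Smith and Ramdas (2020, Proposition 2.1), which Kirschner et al. (2025) present as a form of likelihood mixing. To apply it here, one takes the prior $\pi_0$, identifies the posterior as $\pi_t$, and checks that $e^{Z_t}=\pi_0(\theta^\star)/\pi_t(\theta^\star\mid y)$.

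The second is the regret analysis of Clerico et al. (2025, Sections 2.2 and 3.1) for generalised linear models. They bound the regret of exponential weights in terms of a Bregman information gain. Their argument can be transposed to the present setting with the regulariser $c\,\mathcal B_{\mathcal L}(\cdot,\theta^\star)$.

| Route | Deterministic part | Probabilistic part |
|---|---|---|
| Saux (2024) | Cumulant formula, Legendre-Fenchel transform, recentring of the integral at its maximiser, duality lemma | Exponential martingales, their mixture, maximal inequality |
| Regret analysis | Regret decomposition, telescoping for exponential weights, Bregman form of the regret | Likelihood ratio martingale, inequality of Ville (1939) |
| Prior-posterior ratio | Identification of the posterior, conversion to a marginal likelihood ratio | Martingale property of that ratio, Ville's inequality |
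| Present proof | Identity (3) | Sum of (4) over disjoint events |

The saving is largest over the first two routes. The third needs the same computation as (3), and then a martingale verification and a maximal inequality, which the single line (4) replaces. We integrate over $\theta$ only after restricting to the exclusion event, so no mixture process has to be formed or studied.

## 3. Specification to classical families

Identity (3) also lets us compute the confidence sets without inverting $\nabla\mathcal L$. Let

$$
J(a,b)=\int_\Theta e^{\langle\theta,b\rangle-a\mathcal L(\theta)}\,d\theta .
$$

Write (3) with $\theta_0$ in place of $\theta^\star$ and integrate over $\theta$. This shows that $\theta_0\in\widehat\Theta^\delta_{t,c}$ if and only if

$$
t\mathcal L(\theta_0)-\langle\theta_0,S_t\rangle+\log\frac{J\big(t+c,\ S_t+c\nabla\mathcal L(\theta_0)\big)}{J\big(c,\ c\nabla\mathcal L(\theta_0)\big)}\leqslant\log\frac1\delta .
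$$

**Poisson.** Here $\Theta=\mathbb R$, $\mathcal L(\theta)=e^\theta$ and $\theta_0=\log\lambda$. The substitution $u=e^\theta$ gives $J(a,b)=\Gamma(b)a^{-b}$, so the confidence set consists of the intensities $\lambda>0$ such that

$$
t\lambda-S_t\log\lambda+\log\frac{\Gamma(S_t+c\lambda)\,c^{c\lambda}}{\Gamma(c\lambda)\,(t+c)^{S_t+c\lambda}}\leqslant\log\frac1\delta .
$$

This agrees with Saux (2024, Table 3.1), where the integral is left to numerical evaluation.

## 4. Doubly time-uniform concentration

Change point detection requires a bound over all windows of observations. For $0\leqslant s<t$, let $Z_{s+1:t}$ be the statistic $Z_{t-s}$ of Section 2, computed from $Y_{s+1},\dots,Y_t$.

**Corollary 4** (Saux, 2024, Theorem 3.8). *Under the assumptions of Theorem 2, let $g$ be a positive function such that $\sum_{t\geqslant1}1/g(t)\leqslant1$. Then*

$$
\mathbb P_{\theta^\star}\Big(\forall t\geqslant1,\ \forall s<t,\ Z_{s+1:t}\leqslant\log\frac{g(t)}\delta\Big)\geqslant1-\delta .
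$$

*Proof of Corollary 4.* Fix $t$. The sequence $(Y_t,\dots,Y_1,Y_{t+1},Y_{t+2},\dots)$ is i.i.d. with density $p_{\theta^\star}$. The statistic does not depend on the order of the sample, so its value on the first $t-s$ terms of this sequence is $Z_{s+1:t}$. By Theorem 2 at level $\delta/g(t)$, the inequality fails for some $s<t$ with probability at most $\delta/g(t)$. A union bound over $t$ concludes. ∎

Time reversal is the idea behind the backward confidence sequences of Shekhar and Ramdas (2023). The original proof of Corollary 4 uses a second stopping time argument and requires $g$ to be nondecreasing, which is not needed here.

## Conclusion

The Bregman confidence sequence follows from one identity between densities and one sum over disjoint events. In this proof, the information gain is the log-ratio of the constants that normalise $\pi_0$ and $\pi_t$, and the regularised estimate enters only through its defining equation.

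## Appendix A. Global Legendre regularisation and dependent observations

Let $(\mathcal G_t)_{t\geqslant0}$ be a filtration to which $(Y_t)_{t\geqslant1}$ is adapted. Given $\mathcal G_{t-1}$, suppose that $Y_t$ has density $p_{\theta^\star,t}$ in an exponential family indexed by $\Theta$, with $\mathcal G_{t-1}$-measurable functions $h_t$, $F_t$ and $\mathcal L_t$.

Let $\mathcal L_0$ be a deterministic, strictly convex and continuously differentiable function with $C=\int_\Theta e^{-\mathcal L_0}<\infty$. Define $\widehat\theta_t$, $D_t$ and $C_t$ by

$$
\sum_{s=0}^t\nabla\mathcal L_s(\widehat\theta_t)=\sum_{s=1}^tF_s(Y_s),\qquad D_t(\theta)=\sum_{s=0}^t\mathcal B_{\mathcal L_s}(\theta,\widehat\theta_t),\qquad C_t=\int_\Theta e^{-D_t}.
$$

We assume that $\widehat\theta_t$ exists and that $C_t$ is finite.

**Theorem 5** (Saux, 2024, Theorem B.1). *For $\delta\in(0,1]$, with probability at least $1-\delta$,*

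$$
\forall t\in\mathbb N,\qquad Z_t:=D_t(\theta^\star)-\mathcal L_0(\theta^\star)-\log\frac C{C_t}\leqslant\log\frac1\delta .
$$

*Proof of Theorem 5.* Let $\Lambda_t(\theta)=\prod_{s=1}^tp_{\theta,s}(Y_s)/p_{\theta^\star,s}(Y_s)$. The analogue of (3) is

$$
e^{Z_t}\,\frac{e^{-D_t(\theta)}}{C_t}=\frac{e^{-\mathcal L_0(\theta)}}{C}\,\Lambda_t(\theta). \tag{5}
$$

It holds because both sides are constant multiples of $\exp\big(\langle\theta,\sum_{s=1}^tF_s(Y_s)\rangle-\sum_{s=0}^t\mathcal L_s(\theta)\big)$ and agree at $\theta^\star$.

Let $\sigma$ be the first $t$ such that $Z_t>\log(1/\delta)$. Integrating (5) over $\theta$ shows that $Z_0=0$, so $\sigma\geqslant1$, and that

$$
\mathbb P(\sigma=t)\leqslant\delta\int_\Theta\frac{e^{-\mathcal L_0(\theta)}}{C}\,\mathbb E\big[\Lambda_t(\theta)\mathbb 1_{\sigma=t}\big]\,d\theta. \tag{6}
$$

This model does not specify a law for the whole process under $\theta\neq\theta^\star$, so we sum the expectations directly. Let $a_t=\mathbb E[\Lambda_t(\theta)\mathbb 1_{\sigma>t}]$. Since $p_{\theta,t}$ integrates to one, conditioning on $\mathcal G_{t-1}$ gives $\mathbb E[\Lambda_t(\theta)\mathbb 1_{\sigma>t-1}]=a_{t-1}$. The expectation in (6) thus equals $a_{t-1}-a_t$, and these differences sum to at most $a_0=1$. Hence $\mathbb P(\sigma<\infty)\leqslant\delta$. ∎

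The version for random times follows as in Theorem 2.
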